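# Sample dependent hypothesis spaces are necessary for optimal learning rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Regularization scheme; Sample dependent hypothesis spaces; Saturation; Minimax rate

**Abstract.** Kernel ridge regression saturates: beyond a certain regularity of the regression function, its learning rate stops improving. We show that every least square regularization scheme with a sample independent hypothesis space and penalty has this defect. For each Mercer kernel with positive diagonal we determine, up to constants, the best worst case error of such schemes under the standard source conditions of order $r\ge1$. It is the saturated rate of kernel ridge regression, even when the space and the penalty are arbitrary and the regularization parameter is chosen by an oracle. Sample dependent schemes attain the minimax rate, which for Sobolev kernels and $r>1$ is faster by a power of the sample size. For these kernels we also find the optimal rate when the sample may select among $M$ fixed schemes. Finally, we give Gaussian linear models on which one gradient step has error $O(1/m)$, while every fixed penalty has worst case error at least of order $m^{-1/2}$.

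## 1. Introduction

Let $X$ be a compact metric space and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$. Least square regularization estimates the regression function $f_\rho(x)=\mathrm E(y|x)$ by

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_m}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_m(f)\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{1.1}$$

Its excess generalization error is $\|f_{\mathbf z}-f_\rho\|_\rho^2$, where the norm is that of $L^2(\rho_X)$ and $\rho_X$ is the marginal distribution. Wu and Zhou [1] call (1.1) *sample independent*, and distinguish it from the *sample dependent* scheme

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_{\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.2}$$

They analyze (1.2) by comparison with a fixed penalty on a *universal hypothesis* containing all the spaces $\mathcal H_{\mathbf z}$. They ask how this universal hypothesis should be chosen and how much is lost by passing to it. Behind both questions lies a more basic one: can (1.2) achieve learning rates that no choice of $(\mathcal H_m,\Omega_m)$ can?

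We study this question for kernel methods. Throughout, $K$ is a Mercer kernel on $X$ with

$$\min_{x\in X}K(x,x)>0,\qquad \max_{x\in X}K(x,x)=1,$$

the second condition being a normalization. Write $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space.

**Example 1.** Kernel ridge regression is (1.1) with $\mathcal H_m=\mathcal H_K$ and $\Omega_m(f)=\|f\|_K^2$. Least squares over a sieve, the Lasso over a fixed dictionary, and global minimization over neural networks with weight decay also have the form (1.1). So does learning the kernel via regularization [1, Section 3].

**Example 2.** Coefficient based regularization [1, Section 4.1] is (1.2) with $\mathcal H_{\mathbf z}=\{\sum_i\alpha_iK_{x_i}\}$ and the penalty $\sum_i\alpha_i^2$.

For a probability measure $\nu$ on $X$, let $L_\nu g=\int K_xg(x)\,d\nu(x)$ be the integral operator on $L^2(\nu)$. Denote its eigenvalues, padded with zeros, by $\mu_1(\nu)\ge\mu_2(\nu)\ge\cdots$. The usual regularity assumption [2,3] is that $\rho$ belongs to

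$$\mathcal P_r=\{\rho:\ |y|\le2\text{ almost surely},\ f_\rho=L_{\rho_X}^rg\text{ with }\|g\|_\rho\le1\}.$$

The marginal distribution is unknown and unrestricted.

When the eigenvalues decay like $n^{-b}$, kernel ridge regression attains the minimax rate $m^{-2rb/(2rb+1)}$ for $1/2<r\le1$ [3]. Its rate does not improve for $r>1$. This *saturation* is discussed in [4], and a lower bound was proved by Li, Zhang and Lin [5]. Spectral cut-off and early stopped gradient descent do not saturate [4,6], and Example 2 continues to improve up to $r=2$ [7,8]. All these remedies use the empirical integral operator. One may hope to get the same effect from a better fixed penalty.

The purpose of this paper is to prove that this is impossible. Define

$$\Lambda_n=\sup_\nu\mu_n(\nu),\qquad \Psi_r(m)=\max_{n\ge1}\min\Big\{\Lambda_n^{2r},\frac nm\Big\}.\tag{1.3}$$

Our main result, Theorem 9, holds for every kernel as above and every $r\ge1$. It says that the best worst case error over $\mathcal P_r$ has the order

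$$\Psi_1(m)\ \text{ for the schemes (1.1)},\qquad \Psi_r(m)\ \text{ for the schemes (1.2)}.$$

There are no logarithmic gaps and no assumptions on eigenvalue decay. The space $\mathcal H_m$ need not lie in $\mathcal H_K$, the penalty need not be convex or continuous, and $\lambda$ may depend on the sample in any way. For instance, if $\mathcal H_K$ is the Sobolev space $H^1[0,1]$ and $r=2$, then Example 2 attains $m^{-8/9}$, while no scheme (1.1) does better than $m^{-4/5}$.

The lower bound of [5], and the comparison of gradient descent with ridge regression in [9], concern the quadratic penalty. Other powers of the kernel norm are studied in [10,11], and lower bounds for empirical risk minimization over a given class appear in [12,13]. Closest in spirit is the work of Dauber, Feder, Koren and Livni [14]. They show that no distribution independent regularizer describes the output of stochastic gradient descent in stochastic convex optimization. Like them, we look for a competitor that has smaller empirical risk and no larger penalty. We use it to bound the statistical error of every penalty from below.

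Sections 2 and 3 prove the new lower bound. Section 4 completes the main result by adapting standard arguments. Section 5 determines how much sample dependence is needed, and Section 6 treats Gaussian linear models.

## 2. Sample independent schemes and the integral operator

We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $Q_N=\{-1,1\}^N$. We fix $\eta=10^{-9}$. Unless stated otherwise, $r\ge1$ and the positive constants $c,C$ depend only on $K$ and $r$.

### 2.1. The order defined by a fixed penalty

Only one property of (1.1) will be used.

**Definition 1.** A *pair* $(\mathcal H,\Omega)$ consists of a set $\mathcal H$ of measurable real functions on the input space and a map $\Omega:\mathcal H\to\mathbb R$. Given $\mathbf z$ and $\tau\ge0$, a function $f\in\mathcal H$ is *$\tau$-admissible* if

$$\mathcal E_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(h)+\tau\quad\text{for all }h\in\mathcal H\text{ with }\Omega(h)\le\Omega(f).$$

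It is *admissible* if this holds with $\tau=0$.

A function that minimizes $\mathcal E_{\mathbf z}+\lambda\Omega$ to accuracy $\tau$, for some $\lambda\ge0$, is $\tau$-admissible. Thus the whole regularization path is admissible. So is every minimizer of $\mathcal E_{\mathbf z}$ under a constraint $\Omega(f)\le R$.

We measure performance by

$$R_m(r,M)=\inf\ \sup_{\rho\in\mathcal P_r}\mathrm E\|f_{\mathbf z}-f_\rho\|_\rho^2.$$

The infimum is over all collections of $M$ pairs, and all algorithms whose output is always admissible for at least one of these pairs. The pairs may depend on $K,r,m$. The case $M=1$ contains every scheme (1.1). The same infimum over all algorithms is the minimax error $R_m^*(r)$.

A fixed penalty ranks the possible targets before the sample is seen. The next lemma shows that some target is ranked behind competitors in almost every direction.

**Lemma 2.** *Let $\eta N\ge1$, and let $V\subseteq Q_N$ satisfy $\#V\ge2^Ne^{-\eta N}$. For each $v\in V$ let $\mathcal C_v$ be a set of functions. Given $M\le e^{\eta N}$ pairs, there are $v\in V$ and $\Gamma\subseteq Q_N$, with $\#\Gamma\ge2^N(1-e^{-2\eta N})$, having the following property. For each of the pairs $(\mathcal H,\Omega)$, each $f\in\mathcal H\cap\mathcal C_v$ and each $\sigma\in\Gamma$, there are $w\in V$ and $h\in\mathcal H\cap\mathcal C_w$ such that*

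$$\Omega(h)\le\Omega(f),\qquad |w-\sigma|\le\sqrt N/50.$$

**Proof.** Fix a pair. To each $w$ with $\mathcal H\cap\mathcal C_w\ne\emptyset$ attach the set

$$I_w=\bigcup_{h\in\mathcal H\cap\mathcal C_w}[\Omega(h),\infty).$$

These sets are totally ordered by inclusion. List the $\ell=\lceil2^Ne^{-3\eta N}\rceil$ indices with the largest sets, breaking ties arbitrarily. If there are fewer than $\ell$ indices, list them all.

The $M$ lists together contain at most $2\cdot2^Ne^{-2\eta N}<\#V$ indices. Choose $v\in V$ belonging to none of them. If $f\in\mathcal H\cap\mathcal C_v$, then the list of this pair has $\ell$ elements, and $\Omega(f)\in I_v\subseteq I_w$ for each $w$ in it. So each such $w$ provides $h\in\mathcal H\cap\mathcal C_w$ with $\Omega(h)\le\Omega(f)$.

Let $D$ be the Hamming distance from a uniform $\sigma\in Q_N$ to a list of $\ell$ elements. By McDiarmid's inequality [15], each tail of $D-\mathrm ED$ at level $t$ has probability at most $e^{-2t^2/N}$. Since $\Pr(D=0)\ge e^{-3\eta N}$, we have $\mathrm ED\le N\sqrt{3\eta/2}$, and hence

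$$\Pr\big(D>N\sqrt{6\eta}\big)\le e^{-3\eta N}.$$

Let $\Gamma$ consist of the points within Hamming distance $N\sqrt{6\eta}$ of every list of $\ell$ elements. A union bound gives the stated size of $\Gamma$. Finally, $4\sqrt{6\eta}\le50^{-2}$, which gives the bound on $|w-\sigma|$. ■

### 2.2. Well conditioned point sets

The operator $T_\nu=\int K_x\otimes K_x\,d\nu(x)$ on $\mathcal H_K$ has the same nonzero eigenvalues as $L_\nu$, and its trace is at most one. A point mass shows that $\Lambda_1=1$. Thus

$$\Lambda_n\le1/n,\qquad 1/m\le\Psi_r(m)\le1.\tag{2.1}$$

We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form given by Spielman and Srivastava [16]. If $u_1,\dots,u_q\in\mathbb R^n$ and $\sum_iu_iu_i^T=I$, then some $\lfloor n/4\rfloor$ of these vectors have Gram matrix at least $\frac n{4q}I$.

**Lemma 3.** *If $\Lambda_n>0$, there are $\max\{1,\lfloor n/4\rfloor\}$ distinct points $t_j\in X$ with*

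$$\big(K(t_i,t_j)\big)_{i,j}\succeq\frac{n\Lambda_n}8I.$$

*Moreover, $n\Lambda_n\le8k\Lambda_k$ for all $k\le n$.*

**Proof.** For $n\le3$ take a point with $K(t,t)=1$. Let $n\ge4$, and choose $\nu$ with $\mu_n(\nu)>\Lambda_n/2$. The empirical versions of $T_\nu$ converge to it in Hilbert–Schmidt norm. Hence there are $q$ points whose kernel matrix $G$ has $n$th eigenvalue at least $q\Lambda_n/2$.

Let the columns of $U\in\mathbb R^{q\times n}$ be $n$ leading orthonormal eigenvectors of $G$. Then $G\succeq\frac{q\Lambda_n}2UU^T$. Restricted invertibility applied to the rows of $U$ gives the first claim. The selected points are distinct because their kernel matrix is invertible.

For $k\le n/4$, the uniform measure on $k$ of these points shows that $\Lambda_k\ge n\Lambda_n/(8k)$. For $n/4<k\le n$ use $\Lambda_k\ge\Lambda_n$. ■

The next lemma is the pigeonhole step of Beck's partial coloring method [17].

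**Lemma 4.** *There is an absolute constant $B$ with the following property. For each $N\times N$ matrix $A$ of operator norm at most one, some $V\subseteq Q_N$ with $\#V\ge2^Ne^{-\eta N}$ satisfies $\|A(v-w)\|_\infty\le B$ for all $v,w\in V$.*

**Proof.** Round the coordinates of $Av/B$ to nearest integers to obtain $q(v)\in\mathbb Z^N$. Rounding at most doubles absolute values, so $\|q(v)\|_1\le|q(v)|^2\le4N/B^2$. The number of possible values of $q(v)$ is therefore at most

$$e^{4N/B}\sum_{q\in\mathbb Z^N}e^{-B\|q\|_1}=\Big(e^{4/B}\,\frac{1+e^{-B}}{1-e^{-B}}\Big)^N.$$

This is at most $e^{\eta N}$ when $B$ is large. Take for $V$ a largest level set of $q$. ■

### 2.3. Choosing the marginal distribution

For a fixed marginal, the source condition becomes more restrictive as $r$ grows. This changes when the marginal varies. Locally, every positive combination of the functions $K_x$ is the leading eigenfunction for a suitable marginal. Hence the union of the source classes remains large for every $r$.

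**Proposition 5.** *There are $J\in\mathbb N$ and $c_1>0$, depending only on $K$ and $r$, with the following property. Let $n\ge4$, $N=\lceil\lfloor n/4\rfloor/J\rceil$ and $0<a\le c_1\Lambda_n$. Then there are distinct points $t_1,\dots,t_N$, a set $V\subseteq Q_N$ with $\#V\ge2^Ne^{-\eta N}$, functions $f_v$, and probability measures $p_v$ on these points, such that for all $v,w\in V$ and all $j$:*

(i) *$\frac1{4N}\le p_v(t_j)\le\frac4N$;*

(ii) *$f_w(t_j)-f_v(t_j)=a(w_j-v_j)$;*

(iii) *$f_v$ is a leading eigenfunction of $L_{p_v}$, $\|f_v\|_\infty\le1$, and $f_v=L_{p_v}^rg$ with $\|g\|_{L^2(p_v)}\le1$.*

**Proof.** Put $\kappa=\frac23\min_xK(x,x)$. By continuity and compactness, $X$ is covered by finitely many open sets $U$, say $J$ of them, such that

$$\inf_{U\times U}K\ge\kappa,\qquad \sup_{U\times U}K\le2\inf_{U\times U}K.$$

One of these sets contains $N$ of the points in Lemma 3. Call them $t_1,\dots,t_N$. Since $N\le n/4$, their kernel matrix satisfies $G\succeq\frac{N\Lambda_n}2I$.

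Apply Lemma 4 to $\frac{N\Lambda_n}2G^{-1}$ to get $V$, and fix $v^0\in V$. Set $c_1=\kappa^r/(8B)$. For $v\in V$ define

$$u=\frac{4aN}{\kappa^r}G^{-1}(v-v^0),\qquad \alpha_j=\frac{\kappa^r}{4N}(3+u_j),\qquad f_v=\sum_{j=1}^N\alpha_jK_{t_j}.$$

Then (ii) holds. Also $\|u\|_\infty\le8aB/(\kappa^r\Lambda_n)\le1$. Hence $\kappa^r/(2N)\le\alpha_j\le\kappa^r/N$ and $\|f_v\|_\infty\le\kappa^r$.

The values $f_v(t_j)$ are at least $\kappa\sum_l\alpha_l$, and any two of them have ratio at most two. Define

$$p_v(t_j)=\frac{\mu\alpha_j}{f_v(t_j)},\qquad \mu=\Big(\sum_{l=1}^N\frac{\alpha_l}{f_v(t_l)}\Big)^{-1}\ge\kappa.\tag{2.2}$$

Any two of these probabilities have ratio at most four, which gives (i). Moreover,

$$L_{p_v}f_v=\sum_jp_v(t_j)f_v(t_j)K_{t_j}=\mu f_v.$$

The matrix of $L_{p_v}$ has positive entries and $f_v$ is positive on the support. So $\mu$ is the largest eigenvalue, by the Perron–Frobenius theorem. Taking $g=\mu^{-r}f_v$ proves (iii). ■

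## 3. Saturation with sample independent hypothesis

In Proposition 5 the target is reflected in the frequencies of the inputs. We now show that a scheme (1.1) cannot exploit this information.

**Theorem 6.** *There are $c,C>0$ with the following property. Let $C\log(2M)\le n\le\sqrt m$, and put*

$$\tau=c\min\{\Lambda_n^2,n/m\}.$$

*For any $M$ pairs there is $\rho\in\mathcal P_r$ such that, with probability at least $1-C/n$, every function $f$ that is $\tau$-admissible for one of the pairs satisfies*

$$\|f-f_\rho\|_\rho^2\ge\tau.$$

*The function $f_\rho$ can be taken to be a leading eigenfunction of $L_{\rho_X}$.*

**Proof.** We may assume $\Lambda_n>0$. Take $N$ as in Proposition 5, so that $n/(8J)\le N\le\sqrt m$. By choosing $C$ large we ensure that $M\le e^{\eta N}$ and that $N$ exceeds any prescribed absolute constant. Put

$$s=\sqrt{m/N},\qquad a=\min\{c_1\Lambda_n,\eta/s\},$$

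and choose $c$ so small that $\tau\le\eta^2a^2$. Apply Proposition 5 with this $a$. Below, a function is identified with its vector of values at $t_1,\dots,t_N$ when Euclidean norms and inner products are taken. Let

$$\mathcal C_w=\{f:\ |f-f_w|\le2\eta a\sqrt N\},\qquad w\in V.$$

Take $v$ and $\Gamma$ from Lemma 2. Define $\rho$ by $x\sim p_v$ and $y=f_v(x)+e$, where $e$ is an independent uniform sign. Then $\rho\in\mathcal P_r$.

Let $n_j=\#\{i:x_i=t_j\}$ and $S_j=\sum_{i:x_i=t_j}e_i$. For every function $f$,

$$m\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_v)\big)=\sum_jn_j\big(f(t_j)-f_v(t_j)\big)^2-2\langle S,f-f_v\rangle.\tag{3.1}$$

Let $\sigma_j$ be the sign of $S_j$, chosen by an independent fair coin when $S_j=0$. Given the inputs, the $S_j$ are independent and symmetric, so $\sigma$ is uniform on $Q_N$. We claim that with probability at least $1-2/N$,

$$\sigma\in\Gamma,\qquad \max_jn_j\le8s^2,\qquad |S|\le2s\sqrt N,\qquad \langle S,\sigma-v\rangle\ge sN/8.\tag{3.2}$$

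The first condition fails with probability at most $e^{-2\eta N}$. By (i) and the Chernoff bound, the second fails with probability at most $Ne^{-4s^2/3}\le Ne^{-4N/3}$. The variable $|S|^2$ has mean $m$ and variance at most $2m^2\sum_jp_v(t_j)^2\le8m^2/N$. So the third condition fails with probability at most $1/N$.

For the fourth condition, put $m_j=mp_v(t_j)\ge s^2/4\ge1$. We have $\mathrm ES_j^2=m_j$ and $\mathrm ES_j^4\le3m_j^2+m_j\le4m_j^2$. Hölder's inequality gives

$$\mathrm E|S_j|\ge\frac{(\mathrm ES_j^2)^{3/2}}{(\mathrm ES_j^4)^{1/2}}\ge\frac s4.$$

Thus $\langle S,\sigma-v\rangle=\sum_j(|S_j|-v_jS_j)$ has mean at least $sN/4$. Replacing one observation changes it by at most four. By McDiarmid's inequality, the fourth condition fails with probability at most $e^{-N/512}$. This proves the claim for large $N$.

Assume (3.2). Suppose that $f$ belongs to one of the spaces $\mathcal H$ and that $\|f-f_\rho\|_\rho\le\eta a$. By (i), $f\in\mathcal C_v$. Lemma 2 provides $w\in V$ and $h\in\mathcal H\cap\mathcal C_w$ with $\Omega(h)\le\Omega(f)$ and $|w-\sigma|\le\sqrt N/50$. By (ii),

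$$\begin{aligned}\langle S,h-f\rangle&\ge a\langle S,\sigma-v\rangle-|S|\big(a|w-\sigma|+|h-f_w|+|f-f_v|\big)\\&\ge asN\Big(\frac18-\frac1{25}-8\eta\Big).\end{aligned}$$

Since $|h-f_v|\le3a\sqrt N$ and $as\le\eta$, the quadratic term in (3.1) for $h$ is at most $72a^2s^2N\le72\eta\,asN$. The quadratic term for $f$ is nonnegative. Subtracting the two instances of (3.1) gives

$$\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(h)\ge\frac{asN}m\Big(\frac14-\frac2{25}-88\eta\Big)>\frac a{8s}\ge a^2>\tau.$$

So $f$ is not $\tau$-admissible for this pair. Therefore every $\tau$-admissible function has error greater than $\eta^2a^2\ge\tau$. ■

**Remark 1.** The marginals used here have finite support. Atoms cannot be avoided in a theorem about arbitrary hypothesis spaces. Indeed, take any algorithm, redefine its output to equal $y_i$ at each $x_i$, and let $\mathcal H$ collect all the resulting functions. If $\rho_X$ has no atoms, the modified output almost surely minimizes $\mathcal E_{\mathbf z}$ over $\mathcal H$, and its error is unchanged. Section 6 shows that Gaussian marginals suffice when the hypotheses are linear.

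## 4. Coefficient based regularization and optimal rates

The two estimates in this section follow the methods of [3,4,6]. We prove them because we need bounds that match for every kernel.

### 4.1. Upper bound

Let $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. This operator is invertible on $\mathcal H_{\mathbf z}=\operatorname{span}\{K_{x_i}\}$. For an integer $k\ge1$ consider

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_{\mathbf z}}\big\{\mathcal E_{\mathbf z}(f)+\lambda^k\langle f,T_{\mathbf x}^{1-k}f\rangle_K\big\}.\tag{4.1}$$

For $k=1$ this is kernel ridge regression, by the representer theorem. For $k=2$ it is Example 2, because $\langle f,T_{\mathbf x}^{-1}f\rangle_K=m\min\{|\alpha|^2:f=\sum_i\alpha_iK_{x_i}\}$.

**Proposition 7.** *Let $1\le r\le k$ and $\lambda=\Psi_r(m)^{1/(2r)}$. For every $\rho\in\mathcal P_r$, the solution of (4.1) satisfies $\mathrm E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Psi_r(m)$.*

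**Proof.** Put $\varphi(t)=t^{k-1}/(t^k+\lambda^k)$ and $q(t)=1-t\varphi(t)$. Solving (4.1) gives

$$f_{\mathbf z}-f_\rho=h-q(T_{\mathbf x})f_\rho,\qquad h=\varphi(T_{\mathbf x})\frac1m\sum_i\big(y_i-f_\rho(x_i)\big)K_{x_i}.$$

Let $T=T_{\rho_X}$ and $D=\sqrt m\,\|T-T_{\mathbf x}\|_{HS}$. We have $\mathrm ED^2\le1$, and McDiarmid's inequality bounds each moment of $D$ by a constant depending only on its order. By (2.1), $m^{-1/2}\le\lambda\le1$. Hence, for all $f\in\mathcal H_K$,

$$\|f\|_\rho^2\le(1+D)\|f\|_{\mathbf x,\lambda}^2,\qquad\text{where }\|f\|_{\mathbf x,\lambda}^2=\langle f,(T_{\mathbf x}+\lambda)f\rangle_K.\tag{4.2}$$

The source condition gives $f_\rho=T^uw$, with $u=r-\frac12$ and $\|w\|_K\le1$. For positive contractions $A,A'$ we use the standard inequalities

$$\|A^u-A'^u\|\le\|A-A'\|^u\quad(u\le1),\qquad \|A^u-A'^u\|_{HS}\le u\|A-A'\|_{HS}\quad(u\ge1).$$

Since $\lambda^{2r}\ge1/m$, both cases yield $\lambda^{1/2}\|T^u-T_{\mathbf x}^u\|\le C(1+D)\lambda^r$. Also $\max\{t,\lambda\}^pq(t)\le\lambda^p$ for $0\le p\le k$. Therefore

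$$\|q(T_{\mathbf x})f_\rho\|_{\mathbf x,\lambda}\le\sqrt2\big(\lambda^r+\lambda^{1/2}\|T^u-T_{\mathbf x}^u\|\big)\le C(1+D)\lambda^r.\tag{4.3}$$

By (4.2), this term contributes at most $C\Psi_r(m)$ to the expected error.

Given the inputs, $h$ is centered, with covariance at most $\frac4m\varphi(T_{\mathbf x})^2T_{\mathbf x}$. We have $\varphi(t)\le1/\lambda$ and $t\varphi(t)\le\min\{1,t/\lambda\}$, and the $j$th eigenvalue of $T_{\mathbf x}$ is at most $\Lambda_j$. Put $W=\sum_j\min\{1,\Lambda_j/\lambda\}^2$. Writing $T=T_{\mathbf x}+(T-T_{\mathbf x})$, we get

$$\mathrm E\big(\|h\|_\rho^2\,\big|\,\mathbf x\big)\le\frac4m\operatorname{tr}\big(T\varphi(T_{\mathbf x})^2T_{\mathbf x}\big)\le\frac4m\big(W+D\sqrt W\big).$$

Let $n=\lfloor m\Psi_r(m)\rfloor+1\le2m\Psi_r(m)$. As $n/m>\Psi_r(m)$, definition (1.3) forces $\Lambda_n\le\lambda$. By Lemma 3,

$$W\le n+\sum_{j>n}(8n/j)^2\le65n.$$

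Thus $\mathrm E\|h\|_\rho^2\le C\Psi_r(m)$ as well. ■

### 4.2. Comparison of the two kinds of schemes

**Proposition 8.** *We have $R_m^*(r)\ge c\Psi_r(m)$.*

**Proof.** Let $n$ attain the maximum in (1.3), and let $\rho_X$ be uniform on the $N$ points of Lemma 3. Then $n/8\le N\le n$ and $L_{\rho_X}\succeq\frac{\Lambda_n}8I$. Put $a=\frac14\min\{(\Lambda_n/8)^r,\sqrt{N/m}\}$.

For $v\in Q_N$, let $y\in\{-1,1\}$ have conditional mean $av_j$ at $t_j$. These distributions belong to $\mathcal P_r$. If two indices differ in one coordinate, the laws of the sample have Kullback–Leibler divergence

$$\frac mN\,a\log\frac{1+a}{1-a}\le\frac{3ma^2}N\le\frac3{16}.$$

Their total variation distance is then at most $1/2$. Assouad's lemma [18] gives $R_m^*(r)\ge a^2/4$. ■

We can now state the main result.

**Theorem 9.** *For every Mercer kernel as in Section 1 and every $r\ge1$, there are $c,C>0$ such that for all $m$,*

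$$c\Psi_1(m)\le R_m(r,1)\le C\Psi_1(m),\qquad c\Psi_r(m)\le R_m^*(r)\le C\Psi_r(m).$$

*The first rate is attained by kernel ridge regression. The second is attained by the sample dependent scheme (4.1) with $k\ge r$, and in particular by Example 2 when $r\le2$.*

**Proof.** Propositions 7 and 8 give the bounds on $R_m^*(r)$. Since $\mathcal P_r\subseteq\mathcal P_1$, Proposition 7 with $k=1$ gives the upper bound on $R_m(r,1)$.

Let $n$ attain the maximum defining $\Psi_1(m)$. By (2.1), $n^{-2}\ge\Lambda_n^2\ge1/m$, so $n\le\sqrt m$. If $n\ge C\log2$, with $C$ as in Theorem 6, that theorem with $M=1$ gives the lower bound; here we enlarge $C$ if necessary so that the probability $1-2/N$ in its proof is at least $1/2$. Otherwise $\Psi_1(m)\le C/m\le C\Psi_r(m)$, and Proposition 8 applies. ■

## 5. Selecting among many hypothesis spaces

A limited form of sample dependence is to prepare $M$ schemes and select one of them from the data, for example by cross validation. For Sobolev kernels we can determine exactly what this gains.

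**Theorem 10.** *Let $X=[0,1]^d$, and let $\mathcal H_K$ be the Sobolev space $H^\beta(X)$, $\beta>d/2$, with an equivalent norm. Put $b=2\beta/d$. For $r\ge1$, uniformly in $m\ge1$ and $M\ge1$,*

$$R_m(r,M)\asymp m^{-\frac{2rb}{2rb+1}}+\min\Big\{m^{-\frac{2b}{2b+1}},\ (\log 2M)^{-2b}\Big\}.$$

**Proof.** Let $\varepsilon_n$ be the infimum of the radii for which $2^n$ balls of $C(X)$ cover the unit ball of $\mathcal H_K$. We use two classical facts [19]: $\varepsilon_n\le Cn^{-b/2}$, and $\mu_n(\nu)\asymp n^{-b}$ for the Lebesgue measure $\nu$.

Let $n\ge8$ and $N=\lfloor n/4\rfloor$. On the points of Lemma 3, the unit ball of $\mathcal H_K$ interpolates every vector in $\sqrt{\Lambda_n/2}\,Q_N$. Hence $\Lambda_n\le2\varepsilon_{N-1}^2$. It follows that

$$\Lambda_n\asymp n^{-b},\qquad \Psi_r(m)\asymp m^{-2rb/(2rb+1)}.$$

For the lower bound, Proposition 8 supplies the first term. Let

$$n=\big\lceil\max\{m^{1/(2b+1)},C'\log2M\}\big\rceil,$$

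with $C'$ large. The second term has the order $n^{-2b}$, and $n/m\ge n^{-2b}$. If $n\le\sqrt m$, Theorem 6 gives $R_m(r,M)\ge cn^{-2b}$. If $n>\sqrt m$, then $n^{-2b}\le1/m$ and the first term dominates.

For the upper bound, Theorem 9 gives $R_m(r,M)\le C\Psi_1(m)$. It remains to prove that

$$R_m(r,M)\le C\Psi_r(m)+C(\log2M)^{-2b}.\tag{5.1}$$

Let $\mathcal B$ consist of the functions $\int K_x\,d\pi(x)$, where $\pi$ is a signed measure of total variation at most one. This is a closed version of the unit ball of the universal hypothesis $\mathcal F_K$ in [1, Section 5]. It is convex and weakly compact in $\mathcal H_K$. It contains $f_\rho$ for every $\rho\in\mathcal P_r$, since we may take $d\pi=(L_{\rho_X}^{r-1}g)\,d\rho_X$.

Define $E_n$ for $\mathcal B$ in the same way as $\varepsilon_n$. We estimate it by an argument of the kind used by Tomczak-Jaegermann [20]. For $f,f'\in\mathcal B$,

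$$\|f-f'\|_K^2=\int(f-f')\,d(\pi-\pi')\le2\|f-f'\|_\infty.$$

So the part of $\mathcal B$ in a $C(X)$-ball of radius $E$ lies in an $\mathcal H_K$-ball of radius $2\sqrt E$. Covering these balls again gives $E_{2n}\le2\varepsilon_n\sqrt{E_n}$, that is,

$$(2n)^bE_{2n}\le C\sqrt{n^bE_n}.$$

Since $E_1\le E_0\le1$, induction along powers of two yields $E_n\le C(n+1)^{-b}$. Thus there are $h_1,\dots,h_M\in C(X)$ such that every element of $\mathcal B$ is within uniform distance $C(\log2M)^{-b}$ of one of them. Take the pairs $(\{h_j\},0)$.

To select a pair, compute $f_{\mathbf z}$ as in Proposition 7, and let $\tilde f_{\mathbf z}$ be its projection onto $\mathcal B$ in the Hilbert norm $\|\cdot\|_{\mathbf x,\lambda}$. Output an $h_j$ closest to $\tilde f_{\mathbf z}$ in $C(X)$. As $f_\rho\in\mathcal B$, (4.2) gives

$$\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2\le(1+D)\|f_{\mathbf z}-f_\rho\|_{\mathbf x,\lambda}^2.$$

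The bias on the right is bounded by (4.3). For the noise term $h$ of Proposition 7, the inequalities $(t+\lambda)\varphi(t)\le2$ and $b>1$ give

$$\mathrm E\big(\|h\|_{\mathbf x,\lambda}^2\,\big|\,\mathbf x\big)\le\frac8m\sum_j\min\{1,\Lambda_j/\lambda\}\le\frac{C\lambda^{-1/b}}m\le C\Psi_r(m).$$

This proves (5.1). ■

Thus selection does not improve the rate at all while $\log M=O(m^{1/(2b+1)})$. For $r>1$, the minimax rate is reached exactly when $\log M$ is at least of order $m^{r/(2rb+1)}$. In particular, no way of choosing among polynomially many kernels, penalties or network architectures removes saturation.

## 6. Linear regression with Gaussian inputs

Lemma 2 also applies to the linear model. In this section the input space is $\mathbb R^{N+1}$, and all hypotheses are linear functions $\langle\theta,\cdot\rangle$, identified with $\theta$.

Let $N\le m$, $0<\gamma\le1$ and $a=\min\{\gamma,\eta\sqrt{N/m}\}$. For $v\in Q_N$ put

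$$\theta_v=\Big(1,\frac{av}{\sqrt{\gamma N}}\Big),\qquad \Sigma_v=\theta_v\theta_v^T+\gamma I.$$

Define $\rho_v$ by $x\sim\mathcal N(0,\Sigma_v)$ and $y=\langle\theta_v,x\rangle+e$, with $e$ an independent standard normal variable. The target is the first principal direction. Its eigenvalue $\mu=1+a^2/\gamma+\gamma\in[1,3]$ does not depend on $v$. The excess error of $\theta$ is $\|\theta-\theta_v\|_v^2$, where $\|u\|_v^2=u^T\Sigma_vu$.

**Theorem 11.** *For every $v$, the single gradient step $\theta_{\mathbf z}=\frac1{\mu m}\sum_iy_ix_i$ satisfies*

$$\mathrm E\|\theta_{\mathbf z}-\theta_v\|_v^2\le\frac{21(9+N\gamma^2)}m.$$

*On the other hand, for any $M\le e^{\eta N}$ pairs there is $v$ such that, with probability at least $1-Ce^{-cN}$ under $\rho_v$, every $\theta$ admissible for one of the pairs satisfies*

$$\|\theta-\theta_v\|_v^2\ge\eta^4\min\{\gamma^2,N/m\}.$$

*Here $c$ and $C$ are absolute constants.*

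**Proof.** Since $\mathrm E(yx)=\mu\theta_v$, the estimator $\theta_{\mathbf z}$ is unbiased. By the Cauchy–Schwarz inequality and the Gaussian fourth moment formula, its error is at most

$$\frac1m\mathrm E\big(y^2x^T\Sigma_vx\big)\le\frac3m\,\mathrm E(y^2)\operatorname{tr}\Sigma_v^2\le\frac{21(9+N\gamma^2)}m.$$

For the lower bound we may assume that $N$ is large. For $u=(u_0,u')$, put $\|u\|_*^2=u_0^2+\gamma|u'|^2$. As $a\le\gamma$, we have $|\langle u,\theta_v\rangle-u_0|\le\sqrt\gamma\,|u'|$. Hence

$$\tfrac13\|u\|_*^2\le\|u\|_v^2\le3\|u\|_*^2.$$

Apply Lemma 2 with $V=Q_N$ and $\mathcal C_w=\{\theta:\|\theta-\theta_w\|_*\le2\eta a\}$ to obtain $v$ and $\Gamma$.

Write $x_i=\zeta^{(i)}\theta_v+\sqrt\gamma\,\xi^{(i)}$, with independent standard Gaussian $\zeta^{(i)}\in\mathbb R$ and $\xi^{(i)}\in\mathbb R^{N+1}$. With $\mathbf e=(e_1,\dots,e_m)$, we have

$$\sum_ie_i\langle u,x_i\rangle=|\mathbf e|\,U(u),\qquad U(u)=\zeta\langle u,\theta_v\rangle+\sqrt\gamma\,\langle u,\xi\rangle,$$

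where $\zeta=\sum_ie_i\zeta^{(i)}/|\mathbf e|$ and $\xi=\sum_ie_i\xi^{(i)}/|\mathbf e|=(\xi_0,\dots,\xi_N)$ are standard Gaussian. Let $\sigma=(\operatorname{sgn}\xi_j)_{j=1}^N$, which is uniform on $Q_N$. With probability at least $1-Ce^{-cN}$ we have $\sigma\in\Gamma$ and

$$|\mathbf e|\ge\frac{\sqrt m}2,\qquad |\zeta|\le\frac{\sqrt N}{100},\qquad |\xi|\le2\sqrt N,\qquad \sum_{j=1}^N(\sigma_j-v_j)\xi_j\ge\frac N2,$$

$$\sum_i\langle u,x_i\rangle^2\le16m\|u\|_v^2\quad\text{for all }u.$$

These bounds follow from Gaussian concentration. For the last two we use that $\mathrm E|\xi_j|=\sqrt{2/\pi}>1/2$, and that an $m\times(N+1)$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt{N+1}$.

On this event, $|U(u)|\le6\sqrt N\|u\|_*$ for all $u$. Suppose $\theta$ belongs to one of the spaces and $\|\theta-\theta_v\|_v\le\eta a$. Then $\theta\in\mathcal C_v$. Lemma 2 gives $w$ with $|w-\sigma|\le\sqrt N/50$, and $h\in\mathcal C_w$ in the same space with $\Omega(h)\le\Omega(\theta)$. Since $|\langle\theta_w-\theta_v,\theta_v\rangle|\le2a^2/\gamma\le2a$,

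$$U(h-\theta)\ge a\sqrt N\Big(\frac12-\frac1{25}-\frac1{50}-24\eta\Big)\ge\frac{a\sqrt N}3.$$

Also $\|h-\theta_v\|_*\le3a$, so $\|h-\theta_v\|_v^2\le27a^2$. Expanding the squares gives

$$m\big(\mathcal E_{\mathbf z}(\theta)-\mathcal E_{\mathbf z}(h)\big)\ge2|\mathbf e|\,U(h-\theta)-432ma^2\ge a\sqrt{mN}\Big(\frac13-432\eta\Big)>0.$$

So $\theta$ is not admissible for this pair. Every admissible vector therefore has error greater than $\eta^2a^2\ge\eta^4\min\{\gamma^2,N/m\}$. ■

With $N=\lfloor\sqrt m\rfloor$ and $\gamma=N^{-1/2}$, the gradient step has error at most $210/m$. Every fixed penalty, however it is tuned, has error at least $cm^{-1/2}$ on one of the models. If the covariance must have bounded trace, take $N=\lfloor m^{1/3}\rfloor$ and $\gamma=1/N$. The two bounds then have orders $m^{-1}$ and $m^{-2/3}$.

## 7. Conclusions and discussions

The distinction drawn in [1] between sample dependent and sample independent schemes affects the attainable learning rates, and it does so in the standard model of kernel regression. For $r\ge1$, kernel ridge regression is optimal up to constants among all sample independent schemes. For Sobolev kernels and $r>1$, coefficient based regularization beats all of them by a power of $m$. Theorem 6 allows an optimization error of the order of the saturated rate. So for these kernels, approximate minimization of a fixed objective to that accuracy does not recover the lost rate either.

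The reason is visible in (2.2). A source condition with $r>1$ ties the regression function to the marginal distribution. The inputs carry information about that distribution, and a sample dependent penalty can use it. A fixed penalty must rank all possible targets in advance.

Our lower bounds are worst case statements: the unfavorable distribution depends on the scheme and on $m$. They do not prevent a penalty from performing well for a marginal known in advance. Two questions remain open. One is whether Theorem 6 holds for marginals with bounded densities, under natural restrictions on the penalty that exclude the construction in Remark 1. The other is whether a similar separation holds for classification with the hinge loss.
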